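\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{The Louvain Algorithm Takes Cubic Time on Unweighted Graphs and Exponential Time on Weighted Graphs in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\begin{quote}
We determine the worst-case running time of the Louvain algorithm for graph clustering. For unweighted graphs with $n$ vertices and $m$ edges, the worst-case number of sweeps was known only to lie between $\Omega(n)$ and $O(m^2)$. We show that the upper bound is tight. There are ordered simple graphs of maximum degree five on which the algorithm, started from singletons, makes $\Omega(m^2)$ sweeps and takes $\Omega(m^3)$ time. The proof uses the first contraction to produce a coarse graph with prescribed edge and vertex weights, and builds in that graph a mechanism that spends the modularity gained from one edge on $\Theta(m)$ successive moves. For weighted graphs we prove a lower bound of $2^{\Omega(n)}$ sweeps that holds for every visiting order, including random ones.
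\end{quote}
\end{abstract}

\section{Introduction}
Maximizing modularity \cite{NG} is a standard way to cluster a network. The problem is NP-hard \cite{Brandes}, and a common choice in practice is the Louvain algorithm \cite{Blondel}. Starting from singletons, it sweeps over the vertices and moves each one to its best neighboring community. When no vertex moves, it contracts the communities and starts again on the coarse graph.

The algorithm is very fast on typical inputs, but its worst case has remained undetermined. On an unweighted graph each move raises modularity by $\Omega(1/m^2)$, so there are $O(m^2)$ sweeps and the running time is $O(m^3)$. The best lower bound we know of is $\Omega(n)$ sweeps \cite{BF}. On sparse graphs this leaves a gap between quadratic and cubic time.

One might expect the upper bound to be loose. An edge is worth $1/m$ of modularity, so a run of $\Theta(m^2)$ moves must consist mostly of near ties, decided by tiny differences in community volume. To fill $\Theta(m^2)$ sweeps, these moves must also wait for one another. We show that both things can happen. Our contributions are these.
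\begin{enumerate}
\item We show that the second level of the algorithm, on an unweighted graph of bounded degree, can simulate local search with prescribed edge weights, vertex weights and starting partition, at constant-factor overhead in total weight (Lemma~\ref{lem:sim}).
\item We prove that on unweighted graphs the worst case is $\Theta(m^2)$ moves, $\Theta(m^2)$ sweeps and $\Theta(m^3)$ time (Theorem~\ref{thm:unw}). Here the vertex order is part of the input.
\item We prove that on weighted graphs the first level alone can take $2^{\Omega(n)}$ sweeps, however the vertices are ordered in each sweep (Theorem~\ref{thm:w}).
\end{enumerate}

Section~\ref{sec:rel} discusses earlier work. Section~\ref{sec:sys} develops the simulation tools, Section~\ref{sec:app} proves the two lower bounds, and Section~\ref{sec:con} states what remains open.

\section{Related Work}\label{sec:rel}
\subsection{Analysis of the Louvain Algorithm}
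Contraction preserves modularity if the coarse vertices keep the volumes of their communities \cite{Arenas,Blondel}. The $O(m^2)$ bound appears in Cade et al.\ \cite{Cade} and in Bl\"asius and Fischbeck \cite{BF}, who also report the $\Omega(n)$ lower bound on sweeps. Cohen-Addad et al.\ \cite{CKMS} note that the running time can be $\Omega(n^2)$ and analyze local moving in the stochastic block model. Shi et al.\ \cite{Shi} prove P-hardness of computing the Louvain output for a correlation clustering objective. Traag, Waltman and van Eck \cite{Traag} observe that a community becomes disconnected when a bridging vertex leaves it. We use this effect deliberately in Lemma~\ref{lem:sim}.

\subsection{Lower Bounds for Local Search}
Exponential lower bounds are known for Lloyd's $k$-means method \cite{Vattani} and for symmetric threshold networks \cite{HL}. Finding a locally maximal cut under single flips is PLS-complete \cite{SY}, as is finding a Nash stable partition with symmetric signed affinities \cite{GS}. There are cut instances on which every improving sequence from a given start is exponentially long \cite{SY,MT}. Our Lemma~\ref{lem:counter} is a statement of this known kind, which we prove for completeness. The new part of the weighted bound is the transfer to modularity from the singleton start. The request and acknowledge signals in Lemma~\ref{lem:seq} are a standard device of asynchronous circuits \cite{Suth}.

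Such constructions gain edge weight at every step, so on unweighted graphs they give only $O(m)$ moves. The quadratic bound needs the different mechanism of Section~\ref{sec:unw}.

\section{Anchored Systems}\label{sec:sys}
We first define the algorithm and reduce it to a process that is easier to program. We then show how to program that process.

\subsection{Definitions and Simulation Lemmas}
\begin{definition}[Doubly-weighted graph]
A doubly-weighted graph has symmetric edge weights $w_{uv}\ge0$ for $u\ne v$ and vertex weights $a_v>0$, with total $S=\sum_v a_v$. The score of a vertex $v$ at a community $C$ is
\[
w(v,C\setminus\{v\})-\frac{a_v\,a(C\setminus\{v\})}{S}.
\]
We call the first term the attraction and the subtracted term the penalty.
\end{definition}

\begin{definition}[Louvain algorithm]
The first level is the input graph, with $a_v$ the weighted degree of $v$. Each level starts from singleton communities. A sweep visits every vertex once, in order. A visited vertex moves to a neighboring community of maximum score if this strictly exceeds its score at its own community. The level ends after a sweep with no move. If the level had no move, the algorithm stops. Otherwise the communities are contracted, summing edge weights and vertex weights, to form the next level.
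\end{definition}

A sweep takes time proportional to the number of vertices and edges of its level. Coarse vertices inherit the order of their members. This is unambiguous in our construction, where the contracted communities are intervals. Our results hold for every rule that breaks ties among maximum scores.

The modularity of a partition of the input is $Q=\sum_C\bigl(2w(C)/S-a(C)^2/S^2\bigr)$, where $w(C)$ is the edge weight inside $C$. A move at any level raises $Q$ by $2/S$ times the increase in score.

\begin{lemma}\label{lem:strip}
Let $H$ be an ordered doubly-weighted graph with even integer weights, and let $D_v=\sum_u w_{uv}$. Suppose that each vertex either is isolated with $a_v=2$, or satisfies $5D_v+18\le a_v<S/5$. Then $H$ is the second level of an ordered simple unweighted graph with $S/2$ edges and maximum degree at most five.
\end{lemma}
\begin{proof}
Replace each vertex of the first kind by a single edge, whose ends will join each other. For any other $v$, put $e=(a_v-D_v)/2$ and $s=\lfloor(e+3)/2\rfloor\ge D_v+6$. Replace $v$ by a strip with vertices $1,\dots,s$ and all edges $\{i,i+1\}$ and $\{i,i+2\}$. If $e$ is even, add $\{s-3,s\}$. The strip now has $e$ edges. Give each of its vertices $3,\dots,D_v+2$ one external edge, so that the strips of $u$ and $v$ are joined by $w_{uv}$ edges. The degrees in the strip are at most five and sum to $a_v$. List the strips in the order of $H$.

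While every community lies within one strip, all penalties are below one. In the first sweep, vertex $1$ of a strip joins vertex $2$, its neighbor of least degree. Vertex $2$ stays, since $1$ is its neighbor of least degree. Each later vertex has at least two edges to this community and at most one to any other, so it joins too. In the second sweep every vertex has at least two edges inside its strip and at most one outside, so nothing moves.
\end{proof}

\begin{definition}[Anchored system]
An anchored system has labels $c$ with integer base loads $b_c\ge1$, and an ordered set of movers $v$ with integer weights $a_v\ge1$ and initial labels. It also has integer edge weights $w_{uv}\ge0$, integer preferences $\pi_{vc}\ge0$, and a real parameter $S\ge\sum_va_v+\sum_cb_c$.

The load of $c$ is $b_c$ plus the weight of the movers at $c$. The attraction of $v$ to $c$ is $\pi_{vc}$ plus the weight of its edges to movers at $c$. Its penalty is $a_v/S$ times the load of $c$ without $v$. A run consists of sweeps over the movers, using the score attraction minus penalty, until a sweep has no move.

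The system is $K$-bounded if:
\begin{enumerate}
\item[(i)] the edge weights and preferences of each mover $v$ sum to at most $Ka_v$;
\item[(ii)] for each label $c$, both $\sum_v\pi_{vc}$ and the initial load are at most $Kb_c$;
\item[(iii)] throughout every run, each mover has score at least $1$ at its own label.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:sim}
For every integer $K\ge1$ there is an integer $\kappa$ with the following property. Take a $K$-bounded system for which $m=\kappa^2S$ is an integer. Then there is an ordered simple unweighted graph with $m$ edges and maximum degree at most five whose second level contains the movers and their edges. From the second sweep of that level onward, the movers perform a run of the system, sweep for sweep.
\end{lemma}
\begin{proof}
Let $\kappa$ be even and sufficiently large in terms of $K$. Build a doubly-weighted graph from these parts.
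\begin{itemize}
\item Each mover $v$ keeps its edges and gets weight $\kappa a_v$.
\item Each label $c$ has two \emph{anchors} $g_c,g'_c$ of weight $\kappa b_c/2$, joined by an edge of weight $20K^2b_c$. The preference $\pi_{vc}$ becomes an edge between $v$ and $g_c$.
\item A mover $v$ with initial label $c$ has $(K+3)a_v$ \emph{helpers}. Each helper has an edge of weight $1$ to $v$, an edge of weight $4$ to $g_c$, and edges of weight $3$ to two private \emph{companions}. The two companions are joined by an edge of weight $10$. Helpers and companions have vertex weight $100$.
\end{itemize}
The total vertex weight so far is at most $2\kappa S$. Add isolated vertices of weight $1$ to bring it to $\kappa^2S$. A vertex of weight $a$ now always has penalty at most $2a/\kappa$. This is at most $2a_v$ for a mover, at most $b_c$ for an anchor, and below $1$ for a helper or companion.

Order the vertices as anchors, helpers, movers, companions, isolated vertices. The edges of $g_c$ other than the one to $g'_c$ weigh at most $(K+4K(K+3))b_c\le17K^2b_c$. Hence the two anchors of $c$ unite in the first sweep and never move again. We identify their community with $c$.

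Next, each helper joins the initial label of its mover. That label then offers the mover $v$ a score of at least $(K+1)a_v$, and every other community offers at most $Ka_v$. So $v$ joins it. Finally each pair of companions unites, permanently.

In the second sweep each helper has attraction $6$ to its companions and at most $5$ to any other community. It joins them and stays there. Thus all helpers have left the labels before any mover is visited again. From then on the score of a mover at a label equals its score in the system, because the factors of $\kappa$ cancel. A helper's community offers a score below $1$, and a label with zero attraction offers a negative score. By (iii), neither is ever chosen. The movers therefore perform a run.

Double all weights, which doubles all scores. For large $\kappa$ the resulting graph satisfies Lemma~\ref{lem:strip}.
\end{proof}

\subsection{The Switch Method}
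A \emph{switch} is a mover with two designated labels, its minus label and its plus label. Its value is $-1$ or $+1$ accordingly. For a polynomial $E$ in such values, the \emph{gain} of a flip is half the resulting change in $E$.

\begin{lemma}\label{lem:switch}
Let $E$ be a multilinear quadratic polynomial with integer coefficients in the values of some switches. Suppose that, for each nonzero term $Jyy'$, the switches $y,y'$ share exactly one label, which has the same sign for both if $J>0$ and opposite signs if $J<0$. Then one can choose edges among the switches, and preferences, with the following properties.

Each switch stays within its two labels and has score at least $1$ there. A flip changes its attraction by the change in $E$. The edges and preferences of $y$ sum to $O(a_y+\|E\|_y)$, where $\|E\|_y$ sums the absolute coefficients of the terms containing $y$.
\end{lemma}
\begin{proof}
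Suppose the shared label has signs $\sigma,\sigma'$. An edge of weight $4|J|$ contributes $|J|(1+\sigma y)(1+\sigma'y')$ to the edge weight inside labels. This is $Jyy'$ plus an affine function. Choose the difference between the two preferences of each switch to give the required linear coefficient. Then choose the smaller preference to be $a_y+1$ plus the total edge weight at $y$. Penalties are at most $a_y$, so both designated labels have score at least $1$ and beat every other label.
\end{proof}

The next lemma gives a chain that repeatedly sends a request $\phi$ and waits for an acknowledgement $z'$. Let $d\equiv2\pmod4$. Take variables $f_1,\dots,f_d,z,z'\in\{\pm1\}$ and constants $f_0=1$, $f_{d+1}=-1$. Put
\begin{equation}\label{eq:phi}
\phi=f_1-f_3+\dots+f_{d-1},\qquad \psi=f_2-f_4+\dots+f_d .
\end{equation}
\emph{Stage $t$} is the state in which exactly $f_1,\dots,f_t$ equal $+1$ among $f_1,\dots,f_d$. For $t\equiv0,1,2,3\pmod 4$, the pair $(\phi,\psi)$ equals $(-1,-1)$, $(1,-1)$, $(1,1)$, $(-1,1)$ respectively.

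\begin{lemma}\label{lem:seq}
Let $W\ge1$ and
\[
E=\sum_{t=0}^dJ_tf_tf_{t+1}+h\sum_{t\le d\ \mathrm{odd}}f_t+W\phi z+\psi z' .
\]
Assume $J_{t-1}-J_t+h=W+1$ and $J_{t-1}+J_t>|h|+W$ for odd $t$, and $J_{t-1}=J_t\ge1$ for even $t\ge2$. Consider stage $t$, and if $t$ is even assume $z=z'=\phi$. Then every flip of one of $f_1,\dots,f_d$ has negative gain, with one exception: if $t<d$ and $z'=\phi$, flipping $f_{t+1}$ has gain $1$.
\end{lemma}
\begin{proof}
A variable other than $f_t,f_{t+1}$ agrees with both of its chain neighbors, so the assumed inequalities make its gain negative. For even $t$, flipping $f_{t+1}$ gains $W+1-W\phi z=1$ and flipping $f_t$ gains $-\psi z'=-1$. For odd $t$, flipping $f_{t+1}$ gains $-\psi z'=\phi z'$ and flipping $f_t$ gains $-(W+1)-W\phi z\le-1$.
\end{proof}

\section{Two Lower Bounds}\label{sec:app}
\subsection{Cubic Time on Unweighted Graphs}\label{sec:unw}
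\begin{theorem}\label{thm:unw}
On an unweighted graph with $m$ edges and no isolated vertices, the Louvain algorithm makes $O(m^2)$ moves and sweeps and takes $O(m^3)$ time. For every sufficiently large $m$ there is an ordered simple graph with $m$ edges and maximum degree at most five on which it makes $\Omega(m^2)$ moves and sweeps and takes $\Omega(m^3)$ time.
\end{theorem}

The upper bound is the known argument \cite{Cade,BF}. The number $4m^2Q$ is an integer and $|Q|\le1$, so there are at most $8m^2$ moves. Every level but the last contains a move, and so does every sweep but the last of a level.

For the lower bound we build an anchored system in two parts. A \emph{conveyor} carries tokens between two reservoirs along ramps of $\Theta(\sqrt m)$ labels with slowly decreasing loads. Its edges permit only a few moves at a time. A \emph{controller} raises the loads of the two reservoirs in turn, $\Theta(m)$ times. Each time, it waits until $\Theta(\sqrt m)$ tokens have gone down a ramp.

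Let $L$ be a positive multiple of $4$, and set
\[
U=100L,\qquad T=U^2,\qquad N=20U+6L,\qquad S\ge10^4U^2 .
\]

\subsubsection{The conveyor}
The \emph{tokens} are the movers $(\ell,j)$ with $\ell\in\mathbb Z_4$ and $j\in\mathbb Z_N$. They have weight $1$ and no preferences. We call $\ell$ the \emph{lane}. Join $(\ell,j)$ to $(\ell,j+1)$ by an edge of weight $5$. For $\ell\ne\ell'$, join $(\ell,j)$ to $(\ell',j+o_{\ell\ell'})$ by a \emph{rung} of weight $1$, where $o_{\ell'\ell}=-o_{\ell\ell'}$ and
\[
o_{01}=o_{12}=o_{13}=0,\qquad o_{23}=o_{30}=6,\qquad o_{02}=1 .
\]

There are four \emph{reservoir labels} $A_0,A_1,B_0,B_1$, of base load $4U$. Lanes $0,2$ use $A_0,B_0$, and lanes $1,3$ use $A_1,B_1$. There are two \emph{ramps}, the first from $A$ to $B$ and the second from $B$ to $A$. Each ramp has its own labels $1,\dots,L$. Label $i$ has base load $40U-20i$ and is used by lanes $i$ and $i+1$ modulo $4$.

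Each lane thus has a cyclic route: its $A$ label, its labels on ramp 1 in increasing order, its $B$ label, and its labels on ramp 2. A \emph{link} is one step of the route of one lane. The links of ramp 1 are
\[
p_i:\ i\to i+1\ \text{ in lane }i+1\quad(0\le i\le L),\qquad
q_i:\ i\to i+3\ \text{ in lane }i\quad(-2\le i\le L).
\]
Here an endpoint below $1$ means the lane's $A$ label, and an endpoint above $L$ means its $B$ label. Ramp 2 is the same with $A$ and $B$ exchanged. A link is \emph{inner} if neither end is a reservoir label. Each ramp has $2L-4$ inner links.

Exactly two links enter each of these labels, and exactly two leave it. Call two links \emph{adjacent} if they enter the same label or leave the same label. Adjacent links lie in different lanes. Under adjacency, the links of a ramp form a single cycle, which we orient as
\begin{equation}\label{eq:cycle}
q_0,\ q_{-2},\ p_0,\ q_{-1},\ \ p_1,q_1,p_3,q_3,\dots,p_{L-1},q_{L-1},\ \ p_L,\ q_L,\ \ q_{L-2},p_{L-2},\dots,q_2,p_2 .
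\end{equation}
Consecutive links in this list alternately share a source and a target.

We describe the labels of the tokens by an integer \emph{counter} $u_e$ for each link. If a lane enters $c$ by $e$ and leaves by $e'$, its tokens at $c$ form the \emph{block} $(u_{e'},u_e]$, a cyclic interval of $\mathbb Z_N$. Moving an end token of a block forward or backward across $e$ changes $u_e$ by $+1$ or $-1$.

Initially, $u_e$ is $-6$ times the number of labels of its ramp that its lane visits before $e$. On ramp 2 we subtract a further $N/2$. Ramp blocks then have $6$ tokens, and reservoir blocks have $10U$.

For consecutive links $e,f$ of the cycle \eqref{eq:cycle}, in lanes $\ell,\ell'$, define the \emph{mismatch}
\[
\delta(e,f)=u_e+o_{\ell\ell'}-u_f .
\]
At a ramp label $i$, lane $i$ has previously visited as many labels of that ramp as lane $i+1$ if $i\equiv0,1\pmod4$, and one more otherwise. So the initial mismatches at ramp labels vanish. Those at $A_1$ and $B_1$ vanish too, while $\delta(q_0,q_{-2})=\delta(q_L,q_{L-2})=1$.

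Raising a counter by one transfers a unit of mismatch from just before its link to just after it. Hence the mismatches of each ramp always sum to $2$.

\subsubsection{The controller}
Add labels $\Gamma_A,\Gamma_B$ of base load $46U$, and labels $\alpha_-,\alpha_+,\omega_-,\omega_+$ of base load $T$. Add switches $y_1,\dots,y_{11}$. Those of odd index are as follows.
\[
\begin{array}{l|cccccc}
 & y_1&y_3&y_5&y_7&y_9&y_{11}\\\hline
\text{minus label}&\alpha_-&B_0&B_1&\Gamma_A&B_0&\omega_-\\
\text{plus label}&\alpha_+&A_0&A_1&A_0&\Gamma_B&\omega_+\\
\text{weight}&T&32U&32U&1&1&T
\end{array}
\]
We call $y_3,y_5$ the \emph{pumps} and $y_7,y_9$ the \emph{sensors}. For even $i$, the switch $y_i$ has weight $1$, the minus label of $y_{i-1}$, and the plus label of $y_{i+1}$.

Also add switches $f_1,\dots,f_d$ of weight $1$, where $d=4T+2$. For $t\equiv1,2,3,0\pmod4$, the minus and plus labels of $f_t$ are respectively
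\[
(\omega_-,\alpha_+),\quad(\omega_-,\alpha_-),\quad(\omega_+,\alpha_-),\quad(\omega_+,\alpha_+).
\]
Write $y_0=\phi$ and $y_{12}=\psi$, as in \eqref{eq:phi}, and let
\begin{equation}\label{eq:E}
E=13\sum_{t=0}^df_tf_{t+1}+13\sum_{t\le d\ \mathrm{odd}}f_t+\sum_{i=0}^{11}(12-i)y_iy_{i+1}-y_7+y_9 .
\end{equation}

Consecutive switches of either chain share exactly one label, with the same sign. An odd $f_t$ shares one label with $y_1$, with the same sign exactly when $t\equiv1$. An even $f_t$ shares one label with $y_{11}$, with the same sign exactly when $t\equiv2$. So Lemma~\ref{lem:switch} realizes $E$, and Lemma~\ref{lem:seq} applies with $W=12$, $z=y_1$ and $z'=y_{11}$.

All switches start at $-1$. The order lists the tokens lane by lane, followed by the switches. The weights and base loads total at most $12U^2$.

\subsubsection{Legal states}
Call a state \emph{legal} if it has these two properties.
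\begin{itemize}
\item The tokens are described by counters, all mismatches are nonnegative, and every block has at least four tokens.
\item The $f$'s are in some stage $t$. For some $0\le i\le11$, the switches $y_1,\dots,y_i$ equal $\phi$ and $y_{i+1},\dots,y_{11}$ equal $-\phi$. If $t$ is even, then $i=11$.
\end{itemize}
The initial state is legal. We first estimate the loads in a legal state.

Let $\xi_e$ be the change in $u_e$ since the start. For two links $e,f$ of one ramp, $\xi_e-\xi_f$ is the change in the sum of the mismatches along the cycle from $e$ to $f$. When mismatches are nonnegative this sum lies in $[0,2]$, so
\begin{equation}\label{eq:xi}
|\xi_e-\xi_f|\le2 .
\end{equation}
Thus ramp blocks have between $4$ and $8$ tokens, and ramp labels have loads between $39U$ and $40U$.

Let $X_1$ and $X_2$ be the values of $\xi_{p_1}$ on the two ramps, and put
\[
\nu_A=10U+X_2-X_1,\qquad \nu_B=20U-\nu_A .
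\]
By \eqref{eq:xi}, each block at $A$ has size within $4$ of $\nu_A$. At most seven switches of weight $1$ use reservoir labels. Hence, for $s=0,1$,
\begin{equation}\label{eq:load}
\bigl|\,\mathrm{load}(A_s)-4U-2\nu_A-32U\cdot\mathbf 1[\text{a pump is at }A_s]\,\bigr|\le15 .
\end{equation}
The same statements hold for $B$.

In a legal state, the penalties that a mover compares differ by less than $1$:
\begin{itemize}
\item For a mover of weight $1$, this holds because all loads are at most $12U^2$.
\item For a pump, both loads without it are at most $45U$, and $32\cdot45\,U^2<S$.
\item For $y_1$ and $y_{11}$, the two loads without the switch differ by at most $3$, by the periodic labels of the $f$'s, and $3T<S$.
\end{itemize}
Attractions are integers. So a move is improving if it increases attraction, and is not improving if it decreases attraction. If attraction is unchanged, the move is improving exactly when it is \emph{downhill}: the load of the new label is less than that of the old label without the mover.

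\begin{lemma}\label{lem:token}
In a legal state, a token has an improving move exactly when it can cross a link downhill while keeping all mismatches nonnegative. Such moves preserve legality. No token crosses an inner link backward.
\end{lemma}
\begin{proof}
A token has attraction at least $5$ to its own label, and at most $3$ to a label held by neither of its lane neighbors. So only an end token of a block can move, and only into the next block of its lane. This changes one counter by one, and the lane edges contribute nothing to the change in attraction.

Now count rungs, before or after such a move. A label $c$ holding $n_c$ tokens holds two blocks. Shift one of them by the rung offset. Their endpoints then differ by the mismatches $\delta^{\rm in}_c$ and $\delta^{\rm out}_c$ of the entering pair and the leaving pair of links. These have absolute value at most $3$. Each block has at least three tokens and omits at least eight tokens of its lane. The two intervals therefore overlap in exactly
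\[
\tfrac12\bigl(n_c-|\delta^{\rm in}_c|-|\delta^{\rm out}_c|\bigr)
\]
positions. Summing over labels, the number of rungs inside labels is $2N-\frac12\sum|\delta|$.

The sum of the mismatches is constant. Hence attraction is unchanged if all mismatches stay nonnegative, and decreases otherwise. This proves the first claim.

Base loads fall by at least $20$ along an inner link, and a ramp label holds between $8$ and $16$ tokens. So inner links are always downhill forward and never backward.

After an improving move, \eqref{eq:xi} still holds, so ramp blocks still have at least four tokens. A token leaves $A_s$ only if its load exceeds $39U$. By \eqref{eq:load} this forces $\nu_A>U$, so the block keeps at least $U-4$ tokens. The same holds for $B_s$.
\end{proof}

\begin{lemma}\label{lem:run}
Every run stays legal, reaches stage $d$, and ends with $X_1\ge8UT$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:seq}, the only $f$ that can move in a legal state is $f_{t+1}$, and it can move exactly when $i=11$. This preserves legality.

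A switch $y_j$ that agrees with $y_{j-1}$ and $y_{j+1}$ has negative gain in \eqref{eq:E}. This covers all of them when $t$ is even. When $t$ is odd we have $y_{12}=-\phi$, and it covers all but $y_i$ and $y_{i+1}$. Flipping $y_{i+1}$ gains $1$ and flipping $y_i$ gains $-1$, unless that switch is a sensor. For $y_7$ with $\phi=1$, and for $y_9$ with $\phi=-1$, these gains are both $0$. In the other sensor cases they are $2$ and $-2$. Every possible flip changes $i$ by one and preserves legality. Together with Lemma~\ref{lem:token}, this shows that the run stays legal.

If $t<d$, these gains give an improving switch move, except possibly when $t$ is odd and $(\phi,i)$ is $(1,6)$ or $(-1,8)$. Consider the first case. Both pumps are at $A$, and $y_7$ is waiting to move from $\Gamma_A$ to $A_0$. The load of $\Gamma_A$ without $y_7$ is $46U$ or $46U+1$. By \eqref{eq:load}:
\begin{itemize}
\item If this move is downhill, then $\nu_A<6U$.
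\item If it is not, then $\nu_A>4U$. Both $A$ labels then have load at least $43U$, and both $B$ labels have load at most $37U$. Every link of ramp 1 is downhill forward. By Lemma~\ref{lem:token}, the link following a positive mismatch gives an improving move.
\end{itemize}
The second case is symmetric, with $y_9$, $B$ and ramp 2.

Runs are finite, since each move strictly increases the satisfied edge weights and preferences minus $\sum_c\mathrm{load}(c)^2/2S$. So the run reaches stage $d$.

To leave a stage $t\equiv1\pmod4$, the sensor $y_7$ must move to $A_0$, at which moment $\nu_A<6U$. Likewise each stage $t\equiv3$ contains a moment with $\nu_A>14U$. Thus $\nu_A$ falls by more than $8U$ on each of $T$ disjoint time intervals. Since $X_1$ and $X_2$ never decrease, $X_1\ge8UT$.
\end{proof}

\subsubsection{Counting sweeps}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:unw}]
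By Lemma~\ref{lem:run} and \eqref{eq:xi}, the inner links of ramp 1 are crossed at least $(2L-4)(8UT-2)=\Omega(L^4)$ times.

Each crossing uses up one unit of the mismatch just before its link. While a sweep visits one lane, these units cannot be replenished: the preceding link lies in another lane, and inner links are never crossed backward. The ramp has only two units of mismatch. So a sweep contains at most two such crossings per lane, and eight in all. The run therefore has $\Omega(L^4)$ sweeps.

The system is $K$-bounded for an absolute constant $K$. Tokens have total edge weight $13$ and score at least $4$. Every switch has $\|E\|_y=O(a_y)$, so Lemma~\ref{lem:switch} gives (i) and (iii) for switches. For (ii), preferences and loads are $O(T)$ at $\alpha_\pm,\omega_\pm$, and $O(U)$ at every other label.

Take $\kappa$ from Lemma~\ref{lem:sim}. Given a large $m$, set $S=m/\kappa^2$ and choose the largest $L$ allowed by $S\ge10^4U^2$. Then $L=\Theta(\sqrt m)$, and the second level of the resulting graph has $\Omega(m^2)$ moves and sweeps. That level has $\Omega(T)=\Omega(m)$ edges, so each sweep takes $\Omega(m)$ time.
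\end{proof}

\subsection{Exponential Time on Weighted Graphs}
With large weights, we can remove the dependence on the vertex order.

\begin{theorem}\label{thm:w}
For infinitely many $n$ there is a loopless graph on $n$ vertices, with positive integer edge weights of $O(n)$ bits, on which the first level of the Louvain algorithm has $2^{\Omega(n)}$ sweeps. This holds for every choice of visiting order in every sweep.
\end{theorem}

\subsubsection{A counter}
\begin{lemma}\label{lem:counter}
For each $k$ there is a quadratic polynomial in $6k+1$ variables with values $\pm1$, with integer coefficients of size $O(3^k)$, that has a unique maximal sequence of improving flips from the all-minus state. The sequence has length at least $3^k$, and no flip from any of its states has gain zero.
\end{lemma}
\begin{proof}
We define polynomials $F_k(\sigma,\tau)$ with two parameters in $\{\pm1\}$. The parameters appear only in terms $W_k\sigma z_k+\tau z'_k$. For $k=0$ take one variable $z_0=z'_0$, with $W_0=2$ and no other terms. For $k\ge1$ write $W=W_{k-1}$, add variables $f_1,\dots,f_6$, and set $f_0=\sigma$ and $f_7=\tau$. Put
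\[
F_k(\sigma,\tau)=\sum_{t=0}^6J_tf_tf_{t+1}+F_{k-1}(\phi,\psi),
\]
where $(J_0,\dots,J_6)=(3W+4,\,2W+3,\,2W+3,\,W+2,\,W+2,\,1,\,1)$. Thus $z_k=f_1$, $z'_k=f_6$ and $W_k=3W+4$. We prove two claims by induction.
\begin{enumerate}
\item[(a)] If all variables equal $\sigma=\tau$, every flip has negative gain.
\item[(b)] If all variables start at $\tau=-\sigma$, there is a unique maximal improving sequence. It has length at least $3^k$, meets no zero gains, and ends with all variables equal to $\sigma$. The variable $z'_k$ flips only in its last step.
\end{enumerate}
Both are clear for $k=0$. In (a), each new variable agrees with both chain neighbors, so its gain is negative as in Lemma~\ref{lem:seq}. The old variables are covered by induction.

For (b), negating all variables and parameters preserves $F_k$, so take $\sigma=1$. Lemma~\ref{lem:seq} applies with $h=0$. In an even stage the old variables are stable by (a), and only the next $f$ can flip. In an odd stage the old variables follow the sequence in (b), and no $f$ can flip until it ends. There are three odd stages, which proves (b). The lemma follows with $F_k(1,-1)$.
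\end{proof}

\subsubsection{Simulation in every order}
\begin{proof}[Proof of Theorem~\ref{thm:w}]
Rewrite the polynomial of Lemma~\ref{lem:counter} in variables $x\in\{0,1\}^r$, with $r=6k+1$ and starting state $0$. Double it and add $\sum_vx_v$. We obtain
\[
F(x)=\sum_vh_vx_v+\sum_{u<v}J_{uv}x_ux_v+\text{const},
\]
in which every flip changes $F$ by an odd integer. The improving sequence from $0$ is unchanged. Let $\lambda=1+\sum|h_v|+\sum|J_{uv}|$ and $M=(100r\lambda)^5$.

The graph has a vertex $v$ and a pair $t_v,t'_v$ for each variable, and one further pair $c,c'$. Its edge weights are
\begin{gather*}
w_{uv}=\lambda+J_{uv},\qquad w_{vc}=M+h_v,\qquad w_{vc'}=M,\qquad w_{vt_v}=2M,\\
w_{t_vt'_v}=(11r-1)M,\qquad w_{cc'}=10rM .
\end{gather*}
These vertices have total weight at most $60r^2M$. Add one disjoint edge to make $S=16M^2/\lambda$. Then $n=3r+4$, and the weights have $O(n)$ bits. Outside the added edge, every penalty is at most $225r^4\lambda<M/100$.

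When a member of a pair is visited, the edge to its partner outweighs all its other edges and penalties. It therefore joins or stays with its partner, and a united pair never moves again.

When a variable vertex $v$ is visited, the community of $t_v$ offers a score above $1.9M$. A community containing neither $t_v$ nor both of $c,c'$ offers less than $1.1M$. So $v$ ends its visit with $t_v$, or with the united pair $c,c'$. By induction, the communities of $t_v$ and $t'_v$ always lie in $\{v,t_v,t'_v\}$, and no variable vertex is with $c$ or $c'$ before they unite.

Set $x_v=1$ when $v$ is with the united pair $c,c'$, and $x_v=0$ otherwise. Initially $x=0$, and $x_v$ changes only when $v$ moves.

We have $|a_v-4M|\le3r\lambda$, so $|a_ua_v/S-\lambda|\le2r\lambda^2/M$ for variable vertices $u,v$. The pair $t_v,t'_v$ has total weight $22rM$, and the pair $c,c'$ has total weight within $\lambda$ of this. Suppose both pairs are united. Then the score of $v$ with $c,c'$, minus its score with $t_v$, is within $1/2$ of
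\[
h_v+\sum_{u\ne v}J_{uv}x_u=F|_{x_v=1}-F|_{x_v=0}.
\]
Hence $x_v$ flips on a visit exactly when the flip increases $F$.

If $t_v,t'_v$ are not yet united, the score with $t_v$ is larger by $a_va_{t'_v}/S\ge2\lambda$. So $x_v$ stays $0$ until they unite.

Thus, in any order, $x$ follows an improving sequence of $F$ from $0$. In a sweep with no move, all pairs are united and $x$ is a local maximum. The level therefore contains at least $3^k$ flips. A sweep contains at most $r$ flips, so there are at least $3^k/r=2^{\Omega(n)}$ sweeps.
\end{proof}

\section{Conclusion}\label{sec:con}
The elementary potential bound for the Louvain algorithm is tight up to a constant factor. Its worst-case running time on unweighted graphs is $\Theta(m^3)$, even at maximum degree five. On weighted graphs it can be exponential, and randomizing the order does not help.

Both results concern the algorithm run to convergence, with no tolerance on the gain of a sweep. The unweighted bound uses a prescribed vertex order, and its slow phase is the second level. We leave open the unweighted worst case under random orders and for the first level alone. Our proofs also do not cover the Leiden algorithm \cite{Traag}, whose queue does not revisit a vertex merely because a community's volume has changed.

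\begin{thebibliography}{99}
\bibitem{Arenas} A. Arenas, J. Duch, A. Fern\'andez and S. G\'omez. Size reduction of complex networks preserving modularity. \emph{New Journal of Physics}, 2007.
\bibitem{BF} T. Bl\"asius and P. Fischbeck. On the external validity of average-case analyses of graph algorithms. arXiv:2205.15066, 2022.
\bibitem{Blondel} V. Blondel, J.-L. Guillaume, R. Lambiotte and E. Lefebvre. Fast unfolding of communities in large networks. \emph{Journal of Statistical Mechanics}, 2008.
\bibitem{Brandes} U. Brandes, D. Delling, M. Gaertler, R. G\"orke, M. Hoefer, Z. Nikoloski and D. Wagner. On modularity clustering. \emph{IEEE Transactions on Knowledge and Data Engineering}, 2008.
\bibitem{Cade} C. Cade, M. Folkertsma, I. Niesen and J. Weggemans. Quantum algorithms for community detection and their empirical run-times. arXiv:2203.06208, 2022.
\bibitem{CKMS} V. Cohen-Addad, A. Kosowski, F. Mallmann-Trenn and D. Saulpic. On the power of Louvain in the stochastic block model. \emph{NeurIPS}, 2020.
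\bibitem{GS} M. Gairing and R. Savani. Computing stable outcomes in symmetric additively separable hedonic games. \emph{Mathematics of Operations Research}, 2019.
\bibitem{HL} A. Haken and M. Luby. Steepest descent can take exponential time for symmetric connection networks. \emph{Complex Systems}, 1988.
\bibitem{MT} B. Monien and T. Tscheuschner. On the power of nodes of degree four in the local max-cut problem. \emph{CIAC}, 2010.
\bibitem{NG} M. Newman and M. Girvan. Finding and evaluating community structure in networks. \emph{Physical Review E}, 2004.
\bibitem{SY} A. Sch\"affer and M. Yannakakis. Simple local search problems that are hard to solve. \emph{SIAM Journal on Computing}, 1991.
\bibitem{Shi} J. Shi, L. Dhulipala, D. Eisenstat, J. {\L}\c{a}cki and V. Mirrokni. Scalable community detection via parallel correlation clustering. arXiv:2108.01731, 2021.
\bibitem{Suth} I. Sutherland. Micropipelines. \emph{Communications of the ACM}, 1989.
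\bibitem{Traag} V. Traag, L. Waltman and N. van Eck. From Louvain to Leiden: guaranteeing well-connected communities. \emph{Scientific Reports}, 2019.
\bibitem{Vattani} A. Vattani. $k$-means requires exponentially many iterations even in the plane. \emph{Discrete \& Computational Geometry}, 2011.
\end{thebibliography}

\end{document}
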